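\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\ours}{\widetilde\sigma^{\mathrm{our}}}

\title{\bf\Large Your Scale Is Straight Up Close:\\ Unbounded Gains from Miscalibrated Ratings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Shah showed that scores distorted by unknown increasing functions are strictly more useful than the rankings they induce. Their improvement can be arbitrarily small. We show that scores beat rankings by an unbounded factor, with no parametric or smoothness assumption. Suppose that each of $n$ items is scored without noise by two of $m$ reviewers chosen at random, and let $k=n/m\le m$. Every ordinal estimator misorders an $\Omega(1/k)$ fraction of the pairs. We construct one estimator that misorders an $o(1/k)$ fraction for \emph{every} fixed population of calibration functions whose derivatives are positive almost everywhere. The condition on the derivatives cannot be dropped. Up to an additive $O(\log n/n)$, the same estimator attains the minimax rate $k^{-\beta}$ for $\beta$-smooth miscalibrations, for all $\beta>1$ at once, and has exponentially small error for affine ones. It also strictly dominates every ordinal estimator when the miscalibration is adversarial, and so gives the ``win-win'' guarantee that Wang and Shah asked for. It runs in polynomial time, apart from one call to the ordinal estimator that it is to dominate.
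\end{abstract}

\section{Introduction}

\begin{quote}
\emph{``[I]f an ordinal objective does not depend on the actual values but only on their relative ranking, it seems obvious that cardinal algorithms should not do better than ordinal.''}~\cite{GST}

\emph{``It remains an important open problem to design calibration models and algorithms that can work with weaker simplifying assumptions [\dots]''}~\cite{TWBX}
\end{quote}

A reviewer gives three similar items the scores $6.0$, $6.1$ and $6.4$. The induced ranking says that the second item lies between the other two. The scores suggest that it lies a quarter of the way from the first to the third. If we know only that the reviewer's scale is increasing, this suggestion may seem worthless. However, by Lebesgue's theorem an increasing function is differentiable almost everywhere, and where the derivative is positive, the function nearly preserves ratios of small gaps. The difficulty is that the values of the two outer items are unknown as well. Each reviewer has her own slope, the slope changes along her scale, and in a large pool most pairs of reviewers have no item in common. Can such local hints be assembled into a much better ranking?

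Miscalibration is a long-standing problem in peer review and peer grading~\cite{Shah}. One can fit an affine model to each reviewer~\cite{RRS,TWBX} and risk that the model is wrong. Or one can keep only the rankings~\cite{CKV}, which miscalibration does not affect. Wang and Shah~\cite{WS} proved that the second approach is inadmissible: a randomized use of the scores lowers the risk, whatever the calibration functions are. Their theorems do not bound the size of the gain, and in their simulations it shrinks as the number of items grows. They asked for better estimators when there are many items, for error bounds in terms of the calibration functions, and for an estimator that keeps their guarantee while adapting to simple models. We study two questions that lie behind these requests.
\begin{itemize}
\item Without a model of the miscalibration, can scores improve the \emph{order of magnitude} of the error?
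\item Can this be done by an estimator that still beats every ordinal estimator on every instance?
\end{itemize}
We answer both in the affirmative, with only two reviews per item. Let $k$ be the ratio of items to reviewers. The best ordinal estimator misorders a $\Theta(1/k)$ fraction of the pairs, regardless of the calibration functions. A single cardinal estimator has all the following guarantees.
\begin{center}
\begin{tabular}{lll}
\toprule
Calibration functions & Risk & \\
\midrule
adversarial & below that of every ordinal estimator & Theorem~\ref{thm:safe}\\
any fixed population with $f'>0$ a.e. & $o(1/k)$ & Theorem~\ref{thm:main}\\
$\beta$-smooth, any $\beta>1$ & $O(k^{-\beta}+\log n/n)$ & Theorem~\ref{thm:smooth}\\
affine & $O(e^{-ck}+\log n/n)$ & Theorem~\ref{thm:smooth}\\
\bottomrule
\end{tabular}
\end{center}
The second row is our main result. It says that the relative improvement over the best ordinal estimator tends to $100\%$.

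Our setting is the noiseless one with real-valued scores, as in the main text of~\cite{WS}. We are concerned with how much information such scores contain, and we do not optimize constants.

\section{Preliminaries}

There are $n$ items with distinct unknown values $x_1,\dots,x_n$, and $m$ reviewers. We write $k=n/m$ and assume throughout that
\[
4\le k\le m .
\]
Reviewer $j$ has an unknown strictly increasing function $f_j$, defined on an interval containing the values, and gives item $i$ the score $f_j(x_i)$. Item $i$ is sent to a \emph{first} reviewer $J_i$ and a \emph{second} reviewer $J_i'$. These $2n$ indices are independent and uniform on $[m]=\{1,\dots,m\}$, and independent of the values and the functions. The \emph{list} $S_j$ consists of the items scored by reviewer $j$, in increasing order. It has about $2k$ items on average. We also use a \emph{thinned design}, in which each second review is kept independently with probability $1/3$ and is otherwise deleted.

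A cardinal estimator sees the assignment and the scores. An ordinal estimator sees the assignment and the order of each list. A \emph{topological ordering} is a ranking consistent with all the lists. Let $\sigma^*(i)$ be the true rank of item $i$, counted from the bottom. The loss $L(\sigma,\sigma^*)$ is the normalized Kendall-tau distance, that is, the fraction of the $\binom n2$ pairs that $\sigma$ misorders. The \emph{risk} is the expected loss.

When $\sigma^*$ is uniformly random, the risk $R(\widehat\sigma)$ of an ordinal estimator $\widehat\sigma$ depends on neither the values nor the calibration functions. Let $R_\ord$ be its minimum over all ordinal estimators. The following notion is from~\cite{WS}.

\begin{definition}[Strict uniform dominance]
Let $\sigma^*$ be uniformly random. An estimator strictly uniformly dominates another if its risk is strictly smaller, however an adversary who knows $\sigma^*$ chooses the calibration functions and the values inducing $\sigma^*$.
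\end{definition}

\begin{definition}[Populations]
A population is a probability distribution on strictly increasing functions. It is nonsingular if almost every function drawn from it satisfies $f'>0$ Lebesgue-almost everywhere.
\end{definition}

The existence of $f'$ almost everywhere is automatic. Functions in a nonsingular population may have a dense set of jumps, and their derivatives need not be continuous, bounded, or bounded away from zero.

Finally, fix $M\ge2$. Let $\mathcal F(1,M)$ be the class of functions on $[0,1]$ with $1/M\le f'\le M$. For $\beta>1$ and $p=\lceil\beta\rceil-1$, let $\mathcal F(\beta,M)$ be the subclass in which $f',\dots,f^{(p)}$ are bounded by $M$ and $|f^{(p)}(x)-f^{(p)}(x')|\le M|x-x'|^{\beta-p}$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $n$ or $m$.

\section{Main results}

We first state the limits on what can be achieved, and then build the estimator in two stages. The proofs are in Section~\ref{sec:proofs}.

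\subsection{Calibration by local interpolation}

\begin{theorem}\label{thm:lower}
Let the values be i.i.d.\ uniform on $[0,1]$.
\begin{enumerate}
\item[(a)] We have $R_\ord\ge c/k$.
\item[(b)] For each $\beta\ge1$, every cardinal estimator has risk at least $c_\beta k^{-\beta}$ for some $f_1,\dots,f_m\in\mathcal F(\beta,M)$.
\item[(c)] There is a population, not depending on $n$ or $m$, such that every cardinal estimator has risk at least $c/k$ when the $f_j$ are drawn i.i.d.\ from it.
\end{enumerate}
\end{theorem}

Any topological ordering has risk $O(1/k)$ (see Lemma~\ref{lem:topo}), so part (a) is tight. By part (b) with $\beta=1$, an adversary who knows $k$ can hold the gain from scores to a constant factor. A larger gain must therefore depend on the instance. We now describe an estimator whose error is governed by the local shape of the calibration functions.

A \emph{run} $W$ is a reviewer $j$ together with two or more consecutive items of $S_j$. Let $a$ and $b$ be its lowest and highest items. For $i\in W$, put
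\[
\Delta_W=x_b-x_a,\qquad \bar x_i=\frac{x_i-x_a}{x_b-x_a},\qquad \bar y_i=\frac{f_j(x_i)-f_j(x_a)}{f_j(x_b)-f_j(x_a)} .
\]
The numbers $\bar y_i$ are observed. For an integer $p\ge1$, let $\mathcal P_p$ be the set of polynomials
\[
G(v)=v+\sum_{r=1}^{p-1}c_rv^r(1-v)\qquad\text{with}\quad\sum_r|c_r|\le1 .
\]
The derivative of $v^r(1-v)$ lies in $[-1,1]$ on $[0,1]$. Hence each $G\in\mathcal P_p$ is a nondecreasing $2$-Lipschitz map of $[0,1]$ onto itself. For a vector $z\in\mathbb R^n$ of candidate values, define
\[
\rho_W(z)=\min_{G\in\mathcal P_p}\ \max_{i\in W}\ \bigl|z_i-z_a-(z_b-z_a)G(\bar y_i)\bigr| .
\]
For $p=1$, this is the error of linear interpolation in the scores. That case suffices for our main result.

The estimator $\widetilde\sigma_{p,A}$ has integer parameters $p,A\ge1$. Let $\gamma=4p+2$, and let $K$ be a sufficiently large universal constant.
\begin{enumerate}
\item[(1)] Compute any topological ordering. Starting from the bottom, cut it into blocks $B_1,\dots,B_{\lceil k\rceil}$ of $m$ items each, the last possibly shorter.
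\item[(2)] Minimize $Q(z)=\sum_W|W|^{-\gamma}\rho_W(z)^2$ over $z\in\mathbb R^n$ and $\zeta\in\mathbb R^{\lceil k\rceil}$, where the sum is over all runs. The constraints are that $z$ is nondecreasing along every list, and that for all $t$,
\begin{equation}\label{eq:feasible}
\frac1{4Ak}\le\zeta_{t+1}-\zeta_t\le\frac{4A}{k},\qquad\quad\sum_{i\in B_t}\bigl(k(z_i-\zeta_t)\bigr)^4\le KA^4m .
\end{equation}
\item[(3)] Sort the items by $z$, breaking ties arbitrarily.
\end{enumerate}
The program is always feasible: take $z_i=\zeta_t=t/k$ for $i\in B_t$. The constraints use the rankings to prevent $z$ from collapsing to a constant, and the objective uses the scores to determine the fine order. In the variables $z$, $\zeta$ and $(z_b-z_a)c_r$, the program is convex and has polynomial size.\footnote{One may replace the fourth power in \eqref{eq:feasible} by its piecewise-linear interpolant at the integers and enlarge $K$. The proof is unaffected, and the result is a convex quadratic program, which is solvable exactly in polynomial time.}

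To measure the local nonlinearity of an instance, let
\[
\eta_W=\min_{F,G\in\mathcal P_p}\ \max_{i\in W}\ \max\bigl\{|\bar y_i-F(\bar x_i)|,\ |\bar x_i-G(\bar y_i)|\bigr\},
\qquad
\eta=\Bigl(\frac1n\,\E\sum_W|W|^{-\gamma}\eta_W^4\Bigr)^{1/4}.
\]
We have $\eta_W\le1$, and there are at most $2n$ runs of each size. Hence $\eta\le1$.

\begin{theorem}\label{thm:core}
Let the values be i.i.d.\ with a density on $[0,1]$ that lies between $1/A$ and $A$. Let $f_1,\dots,f_m$ be any fixed strictly increasing functions. In both the full and the thinned design,
\[
\E L(\widetilde\sigma_{p,A},\sigma^*)\le C\Bigl(\frac{\eta}{k}+e^{-ck}+\frac{\log n}{n}\Bigr),
\]
where $c$ and $C$ depend only on $p$ and $A$.
\end{theorem}

Thus, up to the two remainder terms, scores multiply the ordinal error by the nonlinearity of a typical short run.

\subsubsection{Connections to the literature}

The closest estimator is the least-squares calibration of Tan, Wu, Bei and Xu~\cite{TWBX}. They also optimize over candidate values subject to shape constraints along each list, and they characterize exact recovery for noiseless affine reviewers. For reviewers known only to be monotone, they drop the constraint that links successive gaps. We keep a soft, local form of that constraint, and prove that it helps without any assumed shape.

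Caragiannis, Krimpas and Voudouris~\cite{CKV} bound the same loss for ordinal peer grading. Raban~\cite{Raban} treats nonparametric personal scales by optimal transport. He assumes that each user's score distribution is available, and obtains rates as the number of users grows. Villemaud, Sankagiri and Grossglauser~\cite{VSG} show that ranking from binary ratings with unknown thresholds is much harder than ranking from comparisons.

Moran, Snir and Manber~\cite{MSM} and Gravin, Sun and Tang~\cite{GST} show, for decision trees and online problems respectively, that an adversary with a large enough range of numbers can remove the advantage of cardinal algorithms, entirely or up to any $\varepsilon$. Their hard instances, like those of Theorem~\ref{thm:lower}(b), depend on the size of the problem. In Theorem~\ref{thm:main} below, the population is fixed first.

\subsection{A win-win guarantee}\label{sec:safe}

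On a hard instance, $\widetilde\sigma_{p,A}$ might lose a constant factor to the best ordinal estimator. We remove this possibility by a general construction. Its inputs are an ordinal estimator $\widehat\sigma$ and at most $n$ cardinal estimators for the thinned design, which we call \emph{candidates}. Call the data \emph{degenerate} if no reviewer reports four scores $y_1<y_2<y_3<y_4$ with $y_3-y_2\ge(y_4-y_1)/n$.

\begin{enumerate}
\item[(1)] \emph{Improve the ordinal estimate.} Relabel the items and the reviewers uniformly at random, and call $\widehat\sigma$. Draw a uniformly random quadruple $(a,i,i',b)$ of distinct items. It is \emph{usable} if both of the following hold:
\begin{itemize}
\item in the partial order generated by the lists, $i$ and $i'$ have the same items below them and the same items above them;
\item the list of $J_i$ contains $a,i,b$ in this order, and the list of $J_{i'}$ contains $a,i',b$ in this order.
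\end{itemize}
If it is usable, let $T_i=\frac{f_{J_i}(x_i)-f_{J_i}(x_a)}{f_{J_i}(x_b)-f_{J_i}(x_a)}$, and define $T_{i'}$ likewise using $J_{i'}$. Put $i$ above $i'$ with probability $(1+T_i-T_{i'})/2$ and below it otherwise, exchanging their positions if needed. Call the resulting ranking $\sigma_1$.

\item[(2)] \emph{Validate the candidates.} Give the items independent uniform colors in $\{1,2,3\}$. Let $V_g$ be the set of items whose color is not $g$. If some $|V_g|<n/2$, stop and output $\sigma_1$. Otherwise do the following for each $g$.
\begin{itemize}
\item Run every candidate with the second reviews of $V_g$ hidden.
\item Group $V_g$ by second reviewer, and form a uniformly random maximal pairing within each group. This gives at least $(|V_g|-m)/2\ge|V_g|/4$ pairs, whose true order is known from the hidden reviews. Select $\lfloor|V_g|/16\rfloor$ of them at random.
\item Keep a candidate that misorders the fewest selected pairs. Let $X_g$ be this number.
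\end{itemize}
Order each pair of items by the candidate kept for the smallest $g$ such that $V_g$ contains the pair. Sort the items by their number of wins to obtain $\sigma_2$. Put $\widehat\varepsilon=K'(X_1+X_2+X_3+\log n)/n$, where $K'$ is a sufficiently large universal constant.

\item[(3)] \emph{Choose.} Output $\sigma_2$ if the data are not degenerate and $L(\sigma_1,\sigma_2)\ge2\widehat\varepsilon$. Otherwise output $\sigma_1$.
\end{enumerate}

Step (1) is an affine-invariant version of the device of Wang and Shah~\cite{WS}, which is related to Cover's guessing strategy~\cite{Cover}. Step (3) is in the spirit of Lepski's method~\cite{Lepski}. The point of combining them is that the tiny gain of Step (1) pays for the still tinier probability that validation misleads us.

\begin{theorem}\label{thm:safe}
For all distinct values and all strictly increasing calibration functions, the output $\widetilde\sigma$ satisfies:
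\begin{enumerate}
\item[(a)] $\E L(\widetilde\sigma,\sigma^*)<R(\widehat\sigma)$. In particular, $\widetilde\sigma$ strictly uniformly dominates $\widehat\sigma$.
\item[(b)] $\E L(\widetilde\sigma,\sigma^*)\le C\,(R_{\min}+\log n/n)+\Prob(\text{the data are degenerate})$. Here $C$ is universal, and $R_{\min}$ is the smallest risk of a candidate on this instance in the thinned design.
\end{enumerate}
\end{theorem}

The candidates are arbitrary, so any model-based calibration method can be protected in this way.

\subsection{Arbitrary populations}

Let $\ours$ be the construction above with the candidates $\widetilde\sigma_{p,A}$ for all integers $1\le p,A\le\sqrt n$. It runs in polynomial time apart from the call to $\widehat\sigma$. If $\widehat\sigma$ attains $R_\ord$, then $\ours$ strictly uniformly dominates every ordinal estimator. The next two theorems hold for any $\widehat\sigma$, including a plain topological sort.

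\begin{theorem}\label{thm:main}
Fix any probability density on $\mathbb R$ and any nonsingular population. Draw the values i.i.d.\ from the density and, independently, the calibration functions i.i.d.\ from the population. Then, uniformly over $m\ge k$,
\[
\frac{\E L(\ours,\sigma^*)}{R_\ord}\longrightarrow0\qquad\text{as }k\to\infty .
\]
\end{theorem}

The estimator knows neither the density nor the population. By Theorem~\ref{thm:lower}(c), the statement is false if the word ``nonsingular'' is removed.

\subsection{Smooth and affine miscalibrations}

\begin{theorem}\label{thm:smooth}
Let the values be i.i.d.\ with a density on $[0,1]$ that lies between $1/A$ and $A$.
\begin{enumerate}
\item[(a)] If all $f_j\in\mathcal F(\beta,M)$ for some $\beta>1$, then $\E L(\ours,\sigma^*)\le C(k^{-\beta}+\log n/n)$, where $C$ depends only on $\beta$, $M$ and $A$.
\item[(b)] If all $f_j$ are affine, then $\E L(\ours,\sigma^*)\le C(e^{-ck}+\log n/n)$, where $c$ and $C$ depend only on $A$.
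\end{enumerate}
\end{theorem}

With Theorem~\ref{thm:lower}(b), this shows that the minimax risk over $\mathcal F(\beta,M)$ is $\Theta(k^{-\beta})$ whenever $k^\beta\le n/\log n$. The proof of the lower bound applies even if the estimator, when ordering a pair, is told the true values of all other items. In this range, two miscalibrated reviews per item are therefore as good as gold-standard calibration data, up to a constant factor.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to bound from below the probability of misordering any given pair, say items $1$ and $2$. Let $\bar k=\lceil k\rceil$ and cut $[0,1]$ into $\bar k$ equal cells. For $\delta\le1/(4\bar k)$, consider the event that
\begin{itemize}
\item $x_1$ and $x_2$ lie in the middle half of the same cell, and $|x_1-x_2|\le\delta$;
\item $J_1,J_1',J_2,J_2'$ are distinct, and none of them receives another item from this cell.
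\end{itemize}
Its probability is at least $\frac\delta2\cdot\frac3{32}\cdot(1-8/n)^n\ge c\delta$. Condition on this event, the assignment, the other values, and the unordered set $\{x_1,x_2\}$. The two orders of the pair remain equally likely. If the laws of the data under the two orders are within total variation $1/2$, then every estimator errs with conditional probability at least $1/4$, and so its risk is at least $c\delta$.

\medskip\noindent\textbf{Part (a).} Take $\delta=1/(4\bar k)$. The ordinal data are identical under the two orders.

\medskip\noindent\textbf{Part (b).} Let $\psi$ be smooth, supported in $(0,1)$, and equal to $1$ on $[1/4,3/4]$. Put
\[
f_j(x)=x+\varepsilon\sum_{r=0}^{\bar k-1}\theta_{jr}\,\psi(\bar kx-r),\qquad\varepsilon=c_\beta\bar k^{-\beta},
\]
with $\theta_{jr}$ i.i.d.\ uniform on $[-1,1]$. For small $c_\beta$ these functions lie in $\mathcal F(\beta,2)$. The four scores of items $1$ and $2$ are independent of each other and of all other scores. Each is uniform on an interval of length $2\varepsilon$ centered at the value of its item. For $\delta=\varepsilon/4$, the total variation is at most $4\delta/(2\varepsilon)=1/2$. The bound holds on average over $\theta$, and hence for some $\theta$.

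\medskip\noindent\textbf{Part (c).} Let the $f_j$ be independent $\frac12$-stable subordinators. These processes are strictly increasing and have independent increments. An increment over length $\ell$ has the law of $\ell^2Z$, where $Z$ has a density. Each of the four reviewers has one item in the cell, which splits the cell into two pieces of length at least $1/(4\bar k)$. The order of the pair affects the data only through the eight increments over these pieces. Dilation is continuous in $L^1$. So for $\delta=c/\bar k$ with $c$ small, each of the eight laws changes by at most $1/16$ in total variation. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:core}}

We first outline the argument. On a short interval of values, a small objective makes $z$ close to a polynomial in $x$ along each list. Items with two reviews force most of these polynomials to agree. The constraints force the common polynomial to be increasing, so sorting by $z$ is nearly correct. Reviewers with too few items in the interval are handled on longer intervals.

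Constants in this proof depend only on $p$ and $A$. We may assume that $k$, and hence $m$, exceeds any given constant, since otherwise the term $Ce^{-ck}$ makes the claim trivial. Note that $\log n\le2\log m$. We write $i\in I$ for $x_i\in I$, and $N(I)$ for the number of such items. Chernoff bounds on a grid of mesh $1/n$ show that, with probability at least $1-n^{-2}$, every interval $I\subseteq[0,1]$ satisfies
\begin{equation}\label{eq:counts}
\frac{n|I|}{2A}-C\log n\le N(I)\le2An|I|+C\log n .
\end{equation}

A run is determined by its size $s$, its lowest item $a$, and which of the two reviewers of $a$ it belongs to. Condition on $x_a$ and on this reviewer $j$. If the run exists and $\Delta_W>v$, then $(x_a,x_a+v]$ lies in $[0,1]$ and contains fewer than $s$ items with first reviewer $j$. This has probability at most $\Prob(\mathrm{Bin}(n-1,v/(Am))<s)$, which is at most $e^{-cvk}$ for $v\ge Cs/k$. Hence, for every fixed $r>0$,
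\begin{equation}\label{eq:moments}
\E\sum_{|W|=s}\Delta_W^r\le C_r\,n\,(s/k)^r .
\end{equation}

We need three lemmas, which are proved afterwards. Let $B_1^*,B_2^*,\dots$ be the blocks of $m$ consecutive items in the true ranking.

\begin{lemma}\label{lem:topo}
With probability at least $1-Cn^{-4}$, the blocks of every topological ordering satisfy $|B_s^*\cap B_t|\le Cme^{-c|s-t|}$ for all $s,t$. The constants are universal.
\end{lemma}

In particular, the total displacement of the items in a topological ordering is $O(m^2k)$. The number of misordered pairs is at most the total displacement~\cite{DG}, so the loss is $O(1/k)$.

Set $D=p^2$ and $\Lambda=16A^2$. From now on, ``polynomial'' means one of degree at most $D$, and $\|\cdot\|_I$ is the supremum norm on $I$.

\begin{lemma}\label{lem:poly}
There are constants $\nu\ge2$ and $\theta>0$ with the following property. Cut an interval $I$ of length $\ell$ into $\nu$ equal bins. Let $P$ be a polynomial, and let $\chi$ be a function with all difference quotients in $[1/\Lambda,\Lambda]$. Then:
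\begin{enumerate}
\item[(a)] $|P|\ge\|P\|_I/2$ throughout some bin;
\item[(b)] either $|P-\chi|\ge\theta\ell/2$ throughout some bin, or
\begin{equation}\label{eq:good}
\|P-\chi\|_I\le\frac{\ell}{8\Lambda}\qquad\text{and}\qquad P'\ge\frac1{2\Lambda}\ \text{ on }I .
\end{equation}
\end{enumerate}
\end{lemma}

Call an item \emph{double} if its second review is kept. Let $\lambda=1/(6A\nu)$, and let $I\subseteq[0,1]$ have length $w/k$. Reviewer $j$ is \emph{typical} for $I$ if $S_j$ has at most $4Aw$ items in $I$, and each bin of $I$ contains at least $\lambda w$ double items with first reviewer $j$. The corresponding means are at most $2Aw$ and at least $2\lambda w$. So a reviewer is atypical with probability at most $Ce^{-cw}$. Define
\[
E_I(z)=\sum_{j\text{ typical for }I}\ \min_P\sum_{i\in S_j,\ i\in I}\bigl(z_i-P(x_i)\bigr)^2 .
\]

\begin{lemma}\label{lem:rigid}
Fix $I\subseteq[0,1]$ of length $w/k$, where $w$ exceeds a sufficiently large constant. With probability at least $1-n^{-3}$, there is a set $\mathcal G_I$ of typical reviewers with the following properties.
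\begin{enumerate}
\item[(a)] The size of $[m]\setminus\mathcal G_I$ is at most $m/4$, and at most twice the number of atypical reviewers.
\item[(b)] For every $z\in\mathbb R^n$ there is a single polynomial $P_I$ such that
\[
\sum_{i\in I,\ J_i\in\mathcal G_I}\bigl(z_i-P_I(x_i)\bigr)^2\le CE_I(z).
\]
\end{enumerate}
\end{lemma}

Let $w_*$ be a large constant. Choose $H$ so that $k2^{-H}\in[w_*,2w_*)$. For $0\le h\le H$, put $\ell_h=2^{h-H}$ and $w_h=k\ell_h$. A \emph{window of level $h$} is a closed subinterval of $[0,1]$ of length $\ell_h$ whose left endpoint is a multiple of $\ell_h/2$. Almost surely, each item is in at most two windows of each level. Two items at distance at most $\ell_0/2$ share a window of level $0$. For each window $I$ below level $H$, fix a \emph{parent} $I^+\supset I$ of the next level. A window is the parent of at most three others.

Let $\mathcal E$ be the event that \eqref{eq:counts} and Lemma~\ref{lem:topo} hold, and that Lemma~\ref{lem:rigid} holds for all windows. There are at most $k$ windows, so $\Prob(\mathcal E^c)\le C/n$. We work on $\mathcal E$, and quantities defined only there are set to zero elsewhere. Let $(z,\zeta)$ be the minimizer, and write $E_I=E_I(z)$.

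\medskip\noindent\textbf{Step 1: The truth is feasible, and $z$ is coarsely correct.}
Let $\zeta_t^*$ be the smallest value in $B_t^*$. By \eqref{eq:counts}, the increments of $\zeta^*$ lie in $[1/(4Ak),4A/k]$, and the values in each true block span at most $4A/k$. So $k|x_i-\zeta_t^*|\le4A(1+|s-t|)$ for $i\in B_s^*$. By Lemma~\ref{lem:topo}, $(x,\zeta^*)$ satisfies \eqref{eq:feasible} if $K$ is a large enough universal constant. Hence $Q(z)\le Q(x)$.

Let $\chi$ be the piecewise-linear function with $\chi(\zeta_t^*)=\zeta_t$, extended with slope $1$ at both ends. Its slopes lie in $[1/\Lambda,\Lambda]$. Put $\xi_i=z_i-\chi(x_i)$. For $i\in B_t$ we have $|\xi_i|\le|z_i-\zeta_t|+\Lambda|x_i-\zeta_t^*|$, and therefore $\sum_{i\in B_t}(k\xi_i)^4\le Cm$. By H\"older's inequality and Lemma~\ref{lem:topo},
\[
\sum_{i\in B_s^*}k|\xi_i|\le\sum_t|B_s^*\cap B_t|^{3/4}(Cm)^{1/4}\le Cm .
\]
An interval $I$ with $|I|\ge1/k$ meets at most $Ck|I|$ true blocks. Thus
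\begin{equation}\label{eq:xi}
\sum_i\xi_i^4\le\frac{Cn}{k^4},\qquad\quad\sum_{i\in I}|\xi_i|\le C_1m|I|\quad\text{whenever }|I|\ge1/k .
\end{equation}
The constant $C_1$ does not depend on $w_*$. We take $w_*\ge8C_1/(\lambda\theta)$.

\medskip\noindent\textbf{Step 2: Along each list, $z$ is locally polynomial in $x$.}
Define
\[
Y=\frac{k^4}{n}\sum_W|W|^{-\gamma}\Delta_W^4,\qquad Y'=\frac1n\sum_W|W|^{-\gamma}\eta_W^4 .
\]
Then $\E Y'=\eta^4$, and $\E Y\le C$ by \eqref{eq:moments} because $\gamma\ge6$. Since $\rho_W(x)\le\Delta_W\eta_W$, the Cauchy--Schwarz inequality gives $Q(z)\le Q(x)\le nk^{-2}\sqrt{YY'}$.

For a run with endpoints $a,b$, we have $0\le z_b-z_a\le\Lambda\Delta_W+|\xi_a|+|\xi_b|$. An item is an endpoint of at most four runs of each size. So \eqref{eq:xi} and Cauchy--Schwarz give
\[
\sum_W|W|^{-\gamma}(z_b-z_a)^2\eta_W^2\le Cnk^{-2}\sqrt{(Y+1)Y'} .
\]

Let $G$ attain the minimum in $\rho_W(z)$, and let $F$ attain the minimum in $\eta_W$. Since $G$ is $2$-Lipschitz, every $i\in W$ satisfies
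\[
\bigl|z_i-z_a-(z_b-z_a)G(F(\bar x_i))\bigr|\le\rho_W(z)+2(z_b-z_a)\eta_W .
\]
Here $G(F(\bar x_i))$ is a polynomial in $x_i$ of degree at most $D$. If $j$ is typical for a window $I$ of level $h$, then her items in $I$ form a run of size at most $4Aw_h$. Each run arises from at most two windows of this level. Let $\Phi_h$ be the sum of $E_I$ over the windows of level $h$. We conclude that $\Phi_h\le Cw_h^{\gamma+1}nk^{-2}\sqrt{(Y+1)Y'}$, and so
\begin{equation}\label{eq:Phi}
\E\,\Phi_h\le Cw_h^{\gamma+1}\,n\,\eta^2/k^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: One polynomial fits almost all items of a short window.}
Let $N_h$ be the number of pairs $(i,I)$ such that $I$ is a window of level $h$, $i\in I$ and $J_i\notin\mathcal G_I$. By Cauchy--Schwarz, one window contributes at most
\[
\bigl(m-|\mathcal G_I|\bigr)^{1/2}\Bigl(\sum_j\#\{i\in I:J_i=j\}^2\Bigr)^{1/2}.
\]
The two expressions under the square roots have means at most $Cme^{-cw_h}$ and $Cmw_h^2$. There are at most $2k/w_h$ windows of level $h$, so
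\begin{equation}\label{eq:N}
\E N_h\le Cne^{-cw_h}.
\end{equation}

Next we compare a window $I$ of level $h$ with its parent. At least $m/2$ reviewers belong to $\mathcal G_I\cap\mathcal G_{I^+}$. They are the first reviewers of at least $\lambda w_hm/2\ge cN(I)$ items in each bin of $I$. Choose the bin by applying Lemma~\ref{lem:poly}(a) to $P_I-P_{I^+}$. Then Lemma~\ref{lem:rigid}(b), applied to both windows, gives
\begin{equation}\label{eq:parent}
N(I)\,\|P_I-P_{I^+}\|_I^2\le C(E_I+E_{I^+}).
\end{equation}

Call item $i$ \emph{lost} if $J_i\notin\mathcal G_{[0,1]}$. There are $N_H$ lost items. For a window $I$ of level $0$, let
\[
Z_I=\sum_{i\in I\text{ not lost}}|z_i-P_I(x_i)| .
\]
Consider one term of this sum. Let $I=I_0\subset I_1\subset\dots\subset I_H$ be the chain of parents, and let $h$ be the first level with $J_i\in\mathcal G_{I_h}$. Then
\[
|z_i-P_I(x_i)|\le|z_i-P_{I_h}(x_i)|+\sum_{r<h}\|P_{I_r}-P_{I_{r+1}}\|_{I_r}.
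\]
Each item occurs in at most two terms of $\sum_IZ_I$, and at most $2N_r$ terms have $h>r$. Applying Cauchy--Schwarz at each level, with Lemma~\ref{lem:rigid}(b) and \eqref{eq:parent}, we obtain
\[
\sum_IZ_I\le C\sqrt{n\Phi_0}+C\sum_{r<H}\sqrt{N_r(\Phi_r+\Phi_{r+1})}.
\]
Now \eqref{eq:Phi} and \eqref{eq:N} yield
\begin{equation}\label{eq:Z}
\E\sum_IZ_I\le\frac{Cn\eta}{k}\Bigl(1+\sum_rw_r^{(\gamma+1)/2}e^{-cw_r}\Bigr)\le\frac{Cn\eta}{k}.
\end{equation}

\medskip\noindent\textbf{Step 4: Counting misordered pairs.}
Call a window $I$ of level $0$ \emph{good} if $P_I$ and $\chi$ satisfy \eqref{eq:good}. If $I$ is not good, then $|P_I-\chi|\ge\theta\ell_0/2$ on some bin. This bin has at least $\lambda w_0m/2$ items whose first reviewer is in $\mathcal G_I\cap\mathcal G_{[0,1]}$, and none of them is lost. Hence
\[
Z_I+\sum_{i\in I}|\xi_i|\ge\lambda\theta w_0m\ell_0/4\ge2C_1m\ell_0 .
\]
By \eqref{eq:xi}, $Z_I\ge C_1m\ell_0$. Also $N(I)\le Cw_0m=Cn\ell_0$, and $w_0$ is bounded. So a window that is not good satisfies
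\begin{equation}\label{eq:notgood}
\sum_{i\in I}|\xi_i|\le Z_I\qquad\text{and}\qquad N(I)^2\le CnZ_I .
\end{equation}

At most $nN_H$ pairs contain a lost item. Consider any other pair with $d=x_{i'}-x_i>0$ and $z_{i'}\le z_i$.

\emph{Case 1: $d\le\ell_0/2$.} The two items share a window $I$ of level $0$. If $I$ is not good, \eqref{eq:notgood} bounds the number of such pairs in $I$ by $CnZ_I$. If $I$ is good, then $P_I(x_{i'})-P_I(x_i)\ge d/(2\Lambda)$. So one of the two items, call it $u$, has $|z_u-P_I(x_u)|\ge d/(4\Lambda)$. Charge the pair to $u$. By \eqref{eq:counts}, item $u$ is charged at most $Cn|z_u-P_I(x_u)|+C\log n$ times in this window.

\emph{Case 2: $d>\ell_0/2$.} Since $\chi(x_{i'})-\chi(x_i)\ge d/\Lambda$, one of the two items, call it $u$, has $|\xi_u|\ge d/(2\Lambda)>\ell_0/(4\Lambda)$. Charge the pair to $u$. It is charged at most $Cn|\xi_u|+C\log n$ times. If $u$ lies in a good window $I$, then \eqref{eq:good} gives $|\xi_u|\le2|z_u-P_I(x_u)|$. For the other windows, \eqref{eq:notgood} bounds the sum of $|\xi_u|$ by $Z_I$.

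Adding up, on $\mathcal E$ the loss is at most $C(\sum_IZ_I+N_H+\log n)/n$. The theorem follows from \eqref{eq:Z} and from \eqref{eq:N} with $w_H=k$. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:topo}}

Condition on the values. Fix a block index $s$ and a set $U$ of $u\ge1$ reviewers. Put $\varphi=u\log(em/u)$, so that $\binom mu\le e^\varphi$ and $\varphi\ge\log m\ge\frac12\log n$.

Scan the items above $B_s^*$ in increasing order, keeping a set of \emph{active} reviewers that starts as $U$. An item is \emph{reached} if its first reviewer is active, and is \emph{missed} otherwise. When a double item is reached, its second reviewer becomes active.

While $r<m$ reviewers are active, an item is missed with probability $1-r/m$. It activates a new reviewer with probability at least $\frac13\frac rm(1-\frac rm)$. Hence the number $Z$ of missed items is stochastically dominated by a sum of independent geometric variables on $\{0,1,\dots\}$ with means $3m/r$, for $u\le r<m$. With $\vartheta=u/(12m)$,
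\[
\E e^{\vartheta Z}\le\prod_{r=u}^{m-1}\Bigl(1-\frac{3m}{r}(e^\vartheta-1)\Bigr)^{-1}\le\prod_{r=u}^{m-1}e^{u/r}\le e^\varphi .
\]
So $Z\le144\,m\log(em/u)$ except with probability $e^{-11\varphi}$. The number of items of $B_s^*$ with first reviewer in $U$ is binomial with mean at most $u$. It is at most $16\varphi$ except with probability $2^{-16\varphi}\le e^{-11\varphi}$. By a union bound, both statements hold for all $s$ and $U$ with probability at least $1-Cn^{-4}$.

Now take any topological ordering, and $t\ge s+2$ with $B_s^*\cap B_t\neq\emptyset$. Let $U$ be the set of first reviewers of $B_s^*\cap B_t$. By induction along the scan, the ordering places every reached item above some item of $B_s^*\cap B_t$. So $B_1\cup\dots\cup B_{t-1}$ contains no reached item. It contains at most $sm$ items that were not scanned, and hence $Z\ge(t-1-s)m$. This gives $u\le em\,e^{-(t-s-1)/144}$, and
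\[
|B_s^*\cap B_t|\le16\varphi\le C\sqrt{um}\le Cme^{-c(t-s)} .
\]
For $t\le s-2$, scan downwards instead. For $|s-t|\le1$ the claim is trivial. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:poly}}

Put $\alpha=1/(32D^4\Lambda^2)$, $\theta=\alpha/(8\Lambda)$ and $\nu=\lceil10D^2\Lambda/\theta\rceil$. Markov's polynomial inequality states that $\|P'\|_I\le2D^2\|P\|_I/\ell$. Since $\nu\ge4D^2$, part (a) holds on a bin where $|P|$ attains its maximum.

For part (b), write $\|P-\chi\|_I=\mu\ell$. Then $P$ is within $(\mu+\Lambda)\ell$ of a constant, so $\|P'\|_I\le2D^2(\mu+\Lambda)$ and $\|P''\|_I\le4D^4(\mu+\Lambda)/\ell$.

If $\mu>\theta$, then $P-\chi$ has Lipschitz constant at most $5D^2\Lambda\mu/\theta$. Hence $|P-\chi|\ge\mu\ell/2$ on a bin where it attains its maximum.

If $\mu\le\theta$, consider any subinterval of length $\alpha\ell$. The average of $P'$ over it is at least $1/\Lambda-2\theta/\alpha=3/(4\Lambda)$, and $P'$ varies on it by at most $8D^4\Lambda\alpha=1/(4\Lambda)$. This proves \eqref{eq:good}. \hfill$\square$

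\subsubsection{Proof of Lemma~\ref{lem:rigid}}

Put $\varepsilon=\lambda/32$, $\delta=\frac14(\varepsilon/(eA))^2$ and $\delta'=\delta/(4A^2\nu)$. Write $N=N(I)$. For a set $U$ of reviewers, let $\mathsf e(U)$ be the number of double items in $I$ with $J_i,J_i'\in U$. We first show that three properties hold with the required probability.

\medskip\noindent\emph{(i) At most $\delta m$ reviewers are atypical.} Otherwise some set of $\lceil\delta m/(\nu+1)\rceil$ reviewers all violate the same one of the $\nu+1$ conditions. For a fixed set, a Chernoff bound on its total count gives probability $e^{-cwm}$. For large $w$, the union over the sets and conditions has probability at most $e^{-m}$.

\medskip\noindent\emph{(ii) $\mathsf e(U)\le\varepsilon w|U|$ whenever $|U|\le4\delta m$.} If $|U|=s$, then $\mathsf e(U)$ is binomial with mean at most $Aws^2/m$. It exceeds $\varepsilon ws$ with probability at most
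\[
\Bigl(\frac{eAs}{\varepsilon m}\Bigr)^{\varepsilon ws}\le(s/m)^{\varepsilon ws/2}.
\]
For large $w$, the union over all $U$ has probability at most $\sum_{s\le4\delta m}(s/m)^{20s}\le m^{-19}$.

\medskip\noindent\emph{(iii) For all sets $U$, polynomials $P_1,\dots,P_m$ and numbers $v>0$, the frequency among the items of $I$ of the event}
\[
\bigl\{\,i\text{ is double},\quad J_i,J_i'\notin U,\quad|P_{J_i}(x_i)-P_{J_i'}(x_i)|\ge v\,\bigr\}
\]
\emph{is within $\delta'$ of its probability given $i\in I$.} Condition on which items lie in $I$. They are then i.i.d., and $wm/(2A)\le N\le2Awm$ except with probability $e^{-m}$. For fixed $U$, the last condition in the event is a union of two half-spaces in a feature space of dimension $(D+1)m$. By Sauer's lemma, the events cut at most $\Pi=2^m(Cw)^{Cm}$ subsets out of any $2N$ points. The Vapnik--Chervonenkis inequality~\cite{VC} bounds the failure probability by $4\Pi\exp(-\delta'^2N/8)$. This is at most $e^{-m}$ for large $w$.

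\medskip
The rest of the proof is deterministic. We begin by pruning, as is customary for sparse random graphs (see, e.g.,~\cite{AK}). Let $U_0$ be the set of atypical reviewers. Among the sets $U\supseteq U_0$ with $|U|\le4\delta m$, choose one that maximizes $\mathsf e(U)-2\varepsilon w|U|$. By (ii) and comparison with $U_0$, we have $-\varepsilon w|U|\ge-2\varepsilon w|U_0|$. So $|U|\le2|U_0|\le2\delta m$, and $\mathcal G=\mathcal G_I=[m]\setminus U$ satisfies (a). Maximality also gives
\begin{equation}\label{eq:prune}
\mathsf e(U\cup T)-\mathsf e(U)\le2\varepsilon w|T|\qquad\text{for all }T\subseteq\mathcal G\text{ with }|T|\le2\delta m .
\end{equation}

Fix $z$. For $j\in\mathcal G$, let $P_j$ attain the minimum in the definition of $E_I=E_I(z)$. Call a double item $i\in I$ a \emph{link} if $J_i,J_i'\in\mathcal G$, and put $d_i=P_{J_i}(x_i)-P_{J_i'}(x_i)$. Both polynomials approximate the same number $z_i$, so
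\begin{equation}\label{eq:links}
\sum_{\text{links}}d_i^2\le2E_I .
\end{equation}

We first find a polynomial that is close to most of the $P_j$. For $j\in\mathcal G$, let $\tau_j\ge0$ be the least number such that at most $2\delta m$ reviewers $j'\in\mathcal G$ have $\|P_{j'}-P_j\|_I>\tau_j$. Let $\tau=\min_j\tau_j$, and let $P_I$ be a $P_j$ that attains this minimum. If $\tau>0$, then every $j\in\mathcal G$ has more than $2\delta m$ partners $j'\in\mathcal G$ with $\|P_{j'}-P_j\|_I\ge\tau$. By Lemma~\ref{lem:poly}(a), the event in (iii) with $v=\tau/2$ has probability at least $\frac13\cdot\frac34\cdot2\delta\cdot\frac1{A^2\nu}=2\delta'$. So at least $\delta'N$ links have $|d_i|\ge\tau/2$. By \eqref{eq:links},
\begin{equation}\label{eq:tau}
N\tau^2\le CE_I .
\end{equation}

We now pass from most of $\mathcal G$ to all of it. Put $\alpha_j=\|P_j-P_I\|_I^2$ for $j\in\mathcal G$, and $\alpha_j=\infty$ for $j\in U$. Every double item $i\in I$ with $J_i\in\mathcal G$ satisfies
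\[
\bigl(P_{J_i}(x_i)-P_I(x_i)\bigr)^2\le2d_i^2\,\mathbf 1\{i\text{ is a link}\}+2\min(\alpha_{J_i},\alpha_{J_i'}).
\]
This is immediate if $\alpha_{J_i}\le\alpha_{J_i'}$. Otherwise $i$ is a link, and it follows from the triangle inequality.

Sum over these items. By typicality and Lemma~\ref{lem:poly}(a), the left side is at least $\frac{\lambda w}4\sum_{j\in\mathcal G}\alpha_j$. For the right side, let $T_v=\{j\in\mathcal G:\alpha_j>v\}$, which has size at most $2\delta m$ when $v\ge\tau^2$. By \eqref{eq:prune},
\[
\sum_i\min(\alpha_{J_i},\alpha_{J_i'})\le N\tau^2+\int_{\tau^2}^\infty\bigl(\mathsf e(U\cup T_v)-\mathsf e(U)\bigr)\,dv\le N\tau^2+2\varepsilon w\sum_{j\in\mathcal G}\alpha_j .
\]
Since $4\varepsilon=\lambda/8$, inequalities \eqref{eq:links} and \eqref{eq:tau} give $w\sum_{j\in\mathcal G}\alpha_j\le CE_I$. A typical reviewer has at most $4Aw$ items in $I$. So the sum in (b) is at most $2E_I+8Aw\sum_{j\in\mathcal G}\alpha_j\le CE_I$. \hfill$\square$

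\subsection{Proof of Theorem~\ref{thm:safe}}

Fix the values and the calibration functions. All constants in this proof are universal.

\medskip\noindent\textbf{Step 1: The gain of $\sigma_1$.}
Suppose first that the pair $i,i'$ of a usable quadruple were ordered by a fair coin. After relabeling, the true ranking is uniform. Given the relabeled ordinal data, it is uniform over the topological orderings. Exchanging $i$ and $i'$ preserves this set, so exchanging them in the output does not change the conditional risk. The fair-coin procedure therefore has risk exactly $R(\widehat\sigma)$.

Now condition on the relabeling of the items, the relabeled assignment, the output of $\widehat\sigma$, and a usable quadruple. The relabeling of the reviewers is still uniform, because the law of the assignment is invariant under it and the ordinal data do not depend on the functions. So the true identities of $J_i$ and $J_{i'}$ are each uniform on $[m]$. The pair is then ordered correctly with probability
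\[
\frac12+\frac1{2m}\sum_{j=1}^m\Gamma_j,\qquad\text{where}\quad\Gamma_j=\frac{|f_j(x_i)-f_j(x_{i'})|}{f_j(x_b)-f_j(x_a)}>0 .
\]
Exchanging a misordered pair lowers the number of misordered pairs by at least one. So on a usable quadruple we gain at least $n^{-3}\max_j\Gamma_j$ over the fair coin.

We claim that a quadruple is usable with probability at least $m^{-16}$ if $i$ and $i'$ are adjacent in the true ranking, $a$ is below them and $b$ is above them. Prescribe the first and second reviewers of at most eight items, as follows. Give $(1,3)$ to $i$ and $(2,4)$ to $i'$, and give $(1,2)$ to both $a$ and $b$. If at least two items lie below the pair, give $(1,2)$ to one of the two nearest and $(3,4)$ to the other, consistently with the choice for $a$. Do the same above the pair.

The items $i$ and $i'$ share no reviewer. Each of the (at most two) nearest lower items shares a reviewer with $i$ and a reviewer with $i'$. Any other lower item that shares a reviewer with $i$ or $i'$ also shares one with one of these nearest items. Hence $i$ and $i'$ have the same items below them in the partial order. The same argument applies above them, and the claim follows.

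Each quadruple is drawn with probability at least $n^{-4}$. So for every quadruple as in the claim,
\begin{equation}\label{eq:gain}
\E L(\sigma_1,\sigma^*)\le R(\widehat\sigma)-n^{-23}\max_j\Gamma_j<R(\widehat\sigma).
\end{equation}
Suppose that nondegenerate data can occur. Then some reviewer and some four items have a middle score gap of at least $1/n$ times the outer gap. Split the middle gap into at most $n$ gaps between adjacent items. One of them gives a quadruple as in the claim with $\max_j\Gamma_j\ge n^{-2}$. In this case the gain in \eqref{eq:gain} is at least $n^{-25}$.

\medskip\noindent\textbf{Step 2: Validation is reliable.}
Condition on the colors, and suppose that the algorithm does not stop early. Fix $g$ and a candidate, and condition on its output. Let $N=|V_g|$, and let $u$ be the number of pairs within $V_g$ that the candidate misorders. The hidden reviewers are i.i.d.\ and independent of this output. By symmetry, the selected pairs, taken in random order, are a uniformly random sequence of $\lfloor N/16\rfloor$ disjoint pairs from $V_g$. So the number $X$ of misordered selected pairs has mean at most $Cu/n$.

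We show that $X$ is rarely much smaller than $u/N$. Assume $N\ge16$, since otherwise $u\le CN$. The misordered pairs form a graph on $V_g$ with $u$ edges and degrees at most $N$. The total degree of the selected items has mean at most $u/4$. By the Chernoff bound for sampling without replacement~\cite{Hoeffding}, it exceeds $u/2$ with probability at most $e^{-u/(12N)}$.

Reveal the pairs one at a time. As long as the total degree revealed is at most $u/2$, at least $u/2$ edges remain among the unused items. So the next pair is misordered with probability at least $u/N^2$. Comparison with a binomial variable of mean at least $u/(32N)$ gives
\[
\Prob\Bigl(X<\frac{u}{64N}\Bigr)\le2e^{-u/(256N)} .
\]
Take a union bound over the at most $3n$ choices of color and candidate. With probability at least $1-n^{-26}$, all of them satisfy $u\le Cn(X+\log n)$.

On this event, the pairwise decisions that define $\sigma_2$ contain $u'\le Cn(X_1+X_2+X_3+\log n)$ errors. We use a standard argument on sorting by wins~\cite{CFR}. Let $s_i$ be one plus the number of wins of item $i$. Then $\sum_i|s_i-\sigma^*(i)|\le2u'$. Sorting by $s$ minimizes $\sum_i|s_i-\sigma(i)|$ over rankings $\sigma$, and so $\sum_i|\sigma_2(i)-\sigma^*(i)|\le4u'$. The number of misordered pairs is at most this sum~\cite{DG}. Therefore, for large $K'$,
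\begin{equation}\label{eq:valid}
\Prob\bigl(\text{no early stop, and }L(\sigma_2,\sigma^*)>\widehat\varepsilon\,\bigr)\le n^{-26}.
\end{equation}

\medskip\noindent\textbf{Step 3: Conclusion.}
Suppose that $L(\sigma_2,\sigma^*)\le\widehat\varepsilon$. If the algorithm outputs $\sigma_2$, then the triangle inequality gives $L(\sigma_1,\sigma^*)\ge\widehat\varepsilon\ge L(\sigma_2,\sigma^*)$. So the output is at least as good as $\sigma_1$ outside the event in \eqref{eq:valid}.

If the data are always degenerate, the output is $\sigma_1$, and part (a) follows from \eqref{eq:gain}. Otherwise the risk is at most $R(\widehat\sigma)-n^{-25}+n^{-26}$. This proves (a).

For (b), an early stop has probability at most $3e^{-cn}$. If there is no early stop, the data are nondegenerate, and $L(\sigma_2,\sigma^*)\le\widehat\varepsilon$, then the output has loss at most $3\widehat\varepsilon$. For each $g$, the data given to the candidates follow the thinned design. Comparing $X_g$ with the count for the best candidate gives $\E X_g\le CnR_{\min}$, where $X_g=0$ after an early stop. Part (b) follows. \hfill$\square$

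\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Reduction to uniform values.} Let $\Psi$ be the distribution function of the values. Replacing $x_i$ by $\Psi(x_i)$ and $f_j$ by $f_j\circ\Psi^{-1}$ almost surely changes neither the data nor the ranking. At almost every value, both $\Psi$ and $f_j$ have a finite positive derivative. So the new functions have a finite positive derivative almost everywhere on $(0,1)$. We may thus assume that the values are uniform. We use the candidate with $p=A=1$.

\medskip\noindent\textbf{The nonlinearity vanishes.} For $p=1$ we have $\eta_W=\max_{i\in W}|\bar y_i-\bar x_i|$. Define
\[
\omega(f,x,v)=\sup_{x\le x'\le x''\le x+v,\ \ x<x''<1}\ \left|\frac{f(x')-f(x)}{f(x'')-f(x)}-\frac{x'-x}{x''-x}\right|\ \le1 .
\]
If $0<f'(x)<\infty$, then $\omega(f,x,v)\to0$ as $v\to0$. Let $\bar\omega(v)$ be the mean of $\omega(f,x,v)$ when $f$ is drawn from the population and $x$ is independent and uniform. By bounded convergence, $\bar\omega(v)\to0$ as $v\to0$.

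A run of reviewer $j$ with lowest item $a$ satisfies $\eta_W^4\le\omega(f_j,x_a,v)+\Delta_W/v$ for every $v>0$. For each $a$, both $(f_{J_a},x_a)$ and $(f_{J_a'},x_a)$ have the law just described. Take $v=k^{-1/2}$, use \eqref{eq:moments}, and average over the calibration functions:
\[
\E\,\eta^4\le\sum_{s\ge2}s^{-6}\bigl(2\bar\omega(k^{-1/2})+Cs\,k^{-1/2}\bigr)\longrightarrow0 .
\]
Also $\log n/n\le2\log m/(mk)=o(1/k)$, because $m\ge k$. Apply Theorem~\ref{thm:core} conditionally on the functions, and then Jensen's inequality. The candidate has risk $o(1/k)$, uniformly over $m\ge k$.

\medskip\noindent\textbf{Degenerate data are rare.} Each reviewer is the first reviewer of at least four of the items $1,\dots,4m$ with probability at least $1/2$. By the bounded differences inequality, at least $m/4$ reviewers have this property, except with probability $e^{-m/32}$. Given the assignment, choose four such items for each of these reviewers, by index. The resulting ratios $(y_3-y_2)/(y_4-y_1)$ are independent and positive, with a law that does not depend on $n$. For large $n$, each is at least $1/n$ with probability at least $1/2$. Hence
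\begin{equation}\label{eq:degenerate}
\Prob(\text{the data are degenerate})\le e^{-m/32}+2^{-m/4}\le C/n .
\end{equation}

Theorem~\ref{thm:safe}(b), averaged over the instance, now gives $\E L(\ours,\sigma^*)=o(1/k)$. Dividing by the bound of Theorem~\ref{thm:lower}(a) completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:smooth}}

Round $A$ up to an integer. Take $p=\lceil\beta\rceil-1$ in part (a) and $p=1$ in part (b). We may assume that $n$ is large, so that $\widetilde\sigma_{p,A}$ is a candidate. In both parts, a ratio of score gaps is within a constant factor of the corresponding ratio of value gaps. So the argument for \eqref{eq:degenerate} applies. By Theorems~\ref{thm:core} and~\ref{thm:safe}(b), it remains to bound $\eta$.

For affine functions, $\bar y_i=\bar x_i$ on every run. So $\eta=0$, which proves (b).

For (a), consider a run of width $\Delta=\Delta_W$. Taylor expansion at $x_a$, together with $f_j(x_b)-f_j(x_a)\ge\Delta/M$, gives
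\[
\bar y_i=\sum_{r=1}^p\kappa_r\bar x_i^{\,r}+O(\Delta^{\beta-1}),\qquad\kappa_r=O(\Delta^{r-1}).
\]
Taking $i=b$ shows that $\sum_r\kappa_r=1+O(\Delta^{\beta-1})$. Hence $\bar y_i=F(\bar x_i)+O(\Delta^{\beta-1})$, where
\[
F(v)=v+\sum_{r=2}^p\kappa_r(v^r-v).
\]
Since $v^r-v=-\sum_{s=1}^{r-1}v^s(1-v)$, we have $F\in\mathcal P_p$ when $\Delta$ is below a constant. The inverse of $f_j$ satisfies the same smoothness conditions with another constant. So the same argument gives $G\in\mathcal P_p$ with $\bar x_i=G(\bar y_i)+O(\Delta^{\beta-1})$. For larger $\Delta$ we use $\eta_W\le1$.

Thus $\eta_W\le C\Delta_W^{\beta-1}$ for every run. By \eqref{eq:moments} and $\beta-1\le p$,
\[
\eta^4\le C\sum_{s\ge2}s^{-4p-2}(s/k)^{4(\beta-1)}\le Ck^{-4(\beta-1)} .
\]
So $\eta/k\le Ck^{-\beta}$, which proves (a). \hfill$\square$

\section{Discussion}

For every nonsingular population of reviewers, discarding the scores costs a factor that grows without bound with the reviewer load. This factor can be recovered with two reviews per item and no model of the reviewers, while keeping strict dominance over ordinal estimators on every instance.

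Several questions remain. First, our gains come from small differences between scores. Noise or rounding that is large compared with the gaps within a list would hide these differences, and it would be useful to find the rates as a joint function of load, noise and resolution. Second, we have not determined whether the term $\log n/n$ in Theorem~\ref{thm:smooth} can be reduced while keeping dominance. Third, Theorem~\ref{thm:lower}(c) gives one singular population with a bounded gain, but does not characterize such populations. Finally, our proofs use a uniformly random assignment and large constants, and we report no experiments. The behavior of local interpolation at small loads, or under assignments based on expertise, is open.

\end{document}
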